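\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Regsec}{\operatorname{Reg}^{\mathrm{sec}}}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Aset}{\mathcal A}
\newcommand{\Vset}{\mathcal V}
\newcommand{\Gset}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Security Learning under Hidden Byzantine Attacks:\\
A Short Proof via Reservation Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a cooperative team in which a hidden, fixed coalition sees each
planned joint action and may overwrite its own part of it. Sun and Wang showed
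that, given a decision oracle, the team can attain expected security regret
$\widetilde{\mathcal O}(H^2S\sqrt{AK})+\E[D_K]$, where $D_K$ measures how far
the realized attacks are from the worst ones. Their proof combines a calibrated
prediction market with the theory of robust estimation-to-decisions. We give an
elementary, self-contained proof of the same guarantee, using a different
learner. At each stage, this learner weights candidate Bellman inequalities and
sets the value of each state by a scalar threshold rule. Comparing one weight
with the total weight gives one inequality per stage, and these inequalities
telescope to the regret bound. The learner is deterministic, needs no oracle,
and lowers the leading constant from $114$ to $7$.
\end{abstract}

\section{Introduction}

A team of vehicles, robots, or software agents can be undermined by members who
accept a joint plan and then do something else. If the deviation is invisible,
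the team must learn a safe policy from rewards and state transitions that the
attacker has helped to produce.

Sun and Wang \cite{sun2026} model this situation as a \emph{Byzantine team
MDP}. Their main result \cite[Theorem~5.4]{sun2026} concerns $K$ episodes of
horizon $H$, with $S$ states and $A$ joint actions. It provides a learner whose
expected return regret is at most
\begin{equation}
\mathcal C_K\coloneqq
114\,H^2S\sqrt{AK\log\bigl(128H^2A(K+1)^2K^4\bigr)},
\label{eq:source}
\end{equation}
and whose expected security regret is at most $\mathcal C_K+\E[D_K]$
(Section~\ref{sec:model} defines these quantities). That learner predicts a
transition model for every policy, calibrates the predicted occupancies against
the observed ones, and passes the predictions to an assumed decision oracle.

We show that the guarantee needs none of these steps. Three questions organize
the argument.

\textbf{What must the learner track?}
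It keeps one weight vector per stage, indexed by candidate Bellman inequalities
called certificates. The value assigned to a state is a \emph{reservation
price}: the lowest level at which the weighted amount promised above that level
is at most a constant $\kappa$, for every action.

\textbf{How can the stages be analyzed separately?}
We measure the error at a stage by the largest amount by which its prices fall
below the true values, and we reduce each certificate's promise by its own
version of the next stage's error. Comparing the true certificate's weight with
the total weight then bounds the error at stage $h$ by the error at stage $h+1$
plus the observed temporal difference, up to a small term on average. Both the
errors and the temporal differences telescope over $h$. Since the error is a
maximum over states, no occupancy measure enters, and there is no model to
predict or calibrate.

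\textbf{What guarantee results?}
Theorem~\ref{thm:main} gives every inequality of \cite[Theorem~5.4]{sun2026},
with the same feedback and against the same history-dependent attackers, with
$\mathcal C_K$ replaced by the smaller quantity
$7H^2S\sqrt{AK\log(A(HK+1)^2)}$. The oracle assumption is dropped. Replacing
the learner is part of the simplification: we do not reanalyze the algorithm of
\cite{sun2026}. The proof invokes no result from the literature.

\subsection{Related Work}

\textbf{Robust decision making and Byzantine teams.}
Appel and Kosoy \cite{appel2025} obtained $\sqrt K$ regret in unknown robust
MDPs by extending the estimation-to-decisions (E2D) method of
\cite{foster2021}. We take two ideas from them: the environment may be replaced
by a few Bellman inequalities, and hypotheses may be treated as bettors whose
total wealth is kept under control. The model, the regret decomposition, and
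the rate are due to Sun and Wang \cite{sun2026}. So is the use of one
discretized certificate for a whole stage, which saves a factor $\sqrt S$. Our
contribution is the way certificates are priced and updated, and the stagewise
analysis that this permits.

\textbf{Uninformed Markov games.}
With unobserved opponent actions, \cite{tian2021,liu2026a} give worst-case
regret of order $K^{2/3}$. Liu, Luo, Ratliff, and Zhang \cite{liu2026b} recently
reached $\sqrt K$ for simultaneous-move games. They also weight discretized
value functions by Bellman residuals, and they favor optimistic candidates state
by state in a backward construction. Section~\ref{sec:comparison} compares
their result with ours.

\textbf{Multiplicative weights and optimism.}
Our update has the linear form of the Prod algorithm, and we use its standard
potential argument \cite{cesa2007}. Adding weight to optimistic hypotheses is
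the ``feel-good'' idea of Zhang \cite{zhang2022}; see also \cite{dann2021}.
Chase and Mehalel \cite{chase2024} explore deterministically in apple tasting
by raising the weights of untested experts until a threshold is crossed.
Reservation prices come from Weitzman's search problem \cite{weitzman1979}, and
related indices are used for bandits in \cite{gutin2016}. Comparing candidates
through their largest coordinate discrepancy also underlies the fixed-point
algorithm of \cite{chen2024}.

\section{Byzantine Team MDPs}
\label{sec:model}

\subsection{Model and Security Value}

We use the model of \cite{sun2026}. The state space $\Sset$ has $S$ elements,
the initial state $s_1$ is fixed, and the joint action space
$\Aset=\prod_{i=1}^n\Aset_i$ has $A$ elements. A fixed, unknown coalition
$B^\star\subseteq[n]$ is compromised. At stage $h\in[H]$ and state $s$, the team
plans $a\in\Aset$. The coalition sees $a$ and substitutes some
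$u\in\prod_{i\in B^\star}\Aset_i$ for its own coordinates. The reward and next
state $(R,S')\in[0,1]\times\Sset$ are then drawn from the unknown law
\[
P^u_{h,s,a}\coloneqq
P_h^{\rm phys}\bigl(\cdot\mid s,(a_{-B^\star},u)\bigr).
\]
The team sees $(R,S')$ and never sees $u$.

A team policy $\varpi$ and a coalition response $q$ may both be randomized and
history-dependent, but neither may anticipate outcomes. The security value of
$\varpi$ and the optimal security value are
\[
W(\varpi)\coloneqq\inf_q\E^{\varpi,q}\Bigl[\sum_{h=1}^HR_h\Bigr],
\qquad
v^\star\coloneqq\sup_\varpi W(\varpi).
\]

\subsection{Online Protocol and Regret}

Before episode $k\in[K]$, the learner picks a Markov policy $\pi_k$ and the
coalition picks a response $q_k$, both using the past. We also allow the
coalition to know $\pi_k$. Write $S_{k,h},A_{k,h},R_{k,h}$ for the states,
planned actions, and rewards, and let
$m_k\coloneqq\E^{\pi_k,q_k}[\sum_hR_h]$, so that
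$\E[m_k]=\E[\sum_hR_{k,h}]$. The security regret, return regret, and response
gap are
\[
\Regsec_K\coloneqq\sum_{k=1}^K\bigl(v^\star-W(\pi_k)\bigr),\quad
\Reg_K\coloneqq\sum_{k=1}^K(v^\star-m_k),\quad
D_K\coloneqq\sum_{k=1}^K\bigl(m_k-W(\pi_k)\bigr).
\]
By definition,
\begin{equation}
\Regsec_K=\Reg_K+D_K.
\label{eq:decomposition}
\end{equation}
A sublinear security bound cannot omit $D_K$ \cite[Theorem~4.1]{sun2026}, so
the task is to bound $\E[\Reg_K]$.

Let $\F_{k,h}$ be generated by everything the team has seen up to and including
$A_{k,h}$. We use only one property of the attack, obtained by conditioning on
the overwrite:
\begin{equation}
\text{given $\F_{k,h}$, the law of $(R_{k,h},S_{k,h+1})$ is a mixture over $u$
of the laws $P^u_{h,S_{k,h},A_{k,h}}$.}
\label{eq:mixture}
\end{equation}

\section{Structure of the Benchmark}
\label{sec:structure}

The benchmark $v^\star$ is witnessed by Bellman inequalities on a finite grid.
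For $h\in[H+1]$, let
\[
\Vset_h\coloneqq\bigl\{0,\tfrac1K,\tfrac2K,\ldots,H-h+1\bigr\}^{\Sset}.
\]
In particular, $\Vset_{H+1}$ contains only the zero function.

\begin{lemma}[Bellman inequalities on a grid]
\label{lem:grid}
There are functions $V_h\in\Vset_h$ for $h\in[H+1]$ and maps
$b_h:\Sset\to\Aset$ for $h\in[H]$ such that $V_1(s_1)\ge v^\star-H/K$ and
\begin{equation}
\E_{P^u_{h,s,b_h(s)}}\bigl[R+V_{h+1}(S')\bigr]\ge V_h(s)
\qquad\text{for all }h,s,u.
\label{eq:bellman}
\end{equation}
\end{lemma}

This is robust dynamic programming \cite{iyengar2005,nilim2005} with rounding;
Appendix~\ref{app:structure} gives the proof. We fix these $V_h$ and $b_h$ for
the analysis. The learner does not know them.

\section{Security Learning through Reservation Prices}
\label{sec:learning}

We first describe the certificates, then the learner, and finally its
guarantee. Throughout, $x_+\coloneqq\max\{x,0\}$ and
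\[
L\coloneqq\log\bigl(A(HK+1)^2\bigr),
\qquad
\kappa\coloneqq H\min\bigl\{1,\sqrt{L/(AK)}\bigr\}.
\]

\subsection{Certificates and Their Promises}

A stage-$h$ \emph{certificate} is a triple
\[
g=(b,v,v')\in\Gset_h\coloneqq\Aset^{\Sset}\times\Vset_h\times\Vset_{h+1},
\qquad\text{so that}\qquad
\log|\Gset_h|\le SL.
\]
It claims that, at every state $s$ and under every overwrite, planning $b(s)$
gives $\E[R+v'(S')]\ge v(s)$. By \eqref{eq:bellman}, the claim of
$g_h^\circ\coloneqq(b_h,V_h,V_{h+1})$ is true.

The learner will use a continuation function $U$ of its own in place of $v'$.
Define the \emph{shortfall}
\[
d(v',U)\coloneqq\max_{s\in\Sset}\bigl(v'(s)-U(s)\bigr)_+.
\]
Since $U\ge v'-d(v',U)$ pointwise, the claim of $g$ implies
$\E[R+U(S')]\ge v(s)-d(v',U)$. We call the right-hand side the \emph{promise}
of $g$ at $s$.

\subsection{Stagewise Pricing}

The learner keeps positive weights $w_{k,h}(g)$ on $\Gset_h$, starting from
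$w_{1,h}\equiv1$. Let $\mu_{k,h}$ be the probability distribution proportional
to $w_{k,h}$.

\textbf{Prices and policy.}
In episode $k$, set $U_{k,H+1}\equiv0$. For $h=H,\ldots,1$, each
$g=(b,v,v')\in\Gset_h$, and each state $s$, define
\begin{align}
y^g_{k,h}(s)&\coloneqq v(s)-d(v',U_{k,h+1}),
\label{eq:promise}\\
\phi_{k,h}(s,a,x)&\coloneqq
\E_{g\sim\mu_{k,h}}
\Bigl[\one\{b(s)=a\}\bigl(y^g_{k,h}(s)-x\bigr)_+\Bigr],\\
U_{k,h}(s)&\coloneqq
\min\Bigl\{x\ge0:\max_{a\in\Aset}\phi_{k,h}(s,a,x)\le\kappa\Bigr\},
\label{eq:price}\\
\pi_{k,h}(s)&\coloneqq
\operatorname*{arg\,max}_{a\in\Aset}\phi_{k,h}\bigl(s,a,U_{k,h}(s)\bigr),
\label{eq:policy}
\end{align}
breaking ties in a fixed order. As a function of $x$, $\phi_{k,h}$ is
continuous, nonincreasing, and zero at $x=H-h+1$. Hence the price $U_{k,h}(s)$
exists and lies in $[0,H-h+1]$, and by continuity
\begin{equation}
U_{k,h}(s)>0
\quad\Longrightarrow\quad
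\phi_{k,h}\bigl(s,\pi_{k,h}(s),U_{k,h}(s)\bigr)=\kappa.
\label{eq:tight}
\end{equation}

\textbf{Weight update.}
After playing $\pi_k$, the learner computes
\begin{align*}
f^g_{k,h}&\coloneqq\max_{s\in\Sset}\bigl(y^g_{k,h}(s)-U_{k,h}(s)\bigr)_+
&&\text{(largest excess)},\\
\lambda^g_{k,h}&\coloneqq\one\{b(S_{k,h})=A_{k,h}\}
\bigl(y^g_{k,h}(S_{k,h})-U_{k,h}(S_{k,h})\bigr)_+
&&\text{(stake)},\\
\xi_{k,h}&\coloneqq R_{k,h}+U_{k,h+1}(S_{k,h+1})-U_{k,h}(S_{k,h})
&&\text{(temporal difference)},
\end{align*}
and sets
\begin{equation}
w_{k+1,h}(g)\coloneqq w_{k,h}(g)\bigl(1+z^g_{k,h}\bigr),
\qquad
z^g_{k,h}\coloneqq\frac{\kappa f^g_{k,h}+\lambda^g_{k,h}\,\xi_{k,h}}{4H^2}.
\label{eq:update}
\end{equation}
Each of $\kappa$, $f^g_{k,h}$, $\lambda^g_{k,h}$, and $|\xi_{k,h}|$ lies in
$[0,H]$. Thus $|z^g_{k,h}|\le1/2$, and the weights stay positive.

The first term of $z^g_{k,h}$ pays a certificate for promising more than the
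price at any state, visited or not. This drives exploration. The second term
makes the certificate bet on its promise whenever its action is played.

\begin{algorithm}[!htb]
\caption{Reservation-Price Learner}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $K$, $H$, $\Sset$, $\Aset$
\STATE set $w_{1,h}\equiv1$ for every $h\in[H]$
\FOR{$k=1,\ldots,K$}
\STATE compute $U_{k,h}$ and $\pi_{k,h}$ for $h=H,\ldots,1$ by
\eqref{eq:promise}--\eqref{eq:policy}
\STATE plan $A_{k,h}=\pi_{k,h}(S_{k,h})$ at each stage, and record the rewards
and states
\STATE update the weights of every stage by \eqref{eq:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis rests on one inequality for the shortfalls
$d_{k,h}\coloneqq d(V_h,U_{k,h})$.

\begin{lemma}[Stage inequality]
\label{lem:stage}
For every sequence of responses and every $h\in[H]$, Algorithm~\ref{alg:main}
satisfies
\begin{equation}
\sum_{k=1}^K\E\bigl[d_{k,h}-d_{k,h+1}-\xi_{k,h}\bigr]
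\le\frac{4H^2SL}{\kappa}+2SAK\kappa.
\label{eq:stage}
\end{equation}
\end{lemma}

\subsection{Security-Regret Bound}

Summing \eqref{eq:stage} over the stages cancels the prices and leaves the
regret.

\begin{theorem}[Security regret]
\label{thm:main}
Let $C_K\coloneqq7H^2S\sqrt{AKL}$. For every $K\ge1$, every Byzantine team MDP,
and every adaptively chosen sequence of randomized, history-dependent
responses, Algorithm~\ref{alg:main} satisfies
\[
\E[\Reg_K]\le\min\{HK,\,C_K\},
\qquad
\E[\Regsec_K]\le\min\bigl\{HK,\,C_K+\E[D_K]\bigr\}.
\]
If $m_k-W(\pi_k)\le\epsilon_k$ almost surely for nonnegative random variables
$\epsilon_k$, then
\[
\E[\Regsec_K]\le\min\Bigl\{HK,\,C_K+\sum_{k=1}^K\E[\epsilon_k]\Bigr\}.
\]
In particular, $\E[\Regsec_K]\le C_K$ against exact worst responses.
\end{theorem}

Appendix~\ref{app:learning} proves Lemma~\ref{lem:stage} and
Theorem~\ref{thm:main}. Since $HK+1\le H(K+1)$, the logarithm in
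\eqref{eq:source} is at least $L$. Therefore
$C_K\le\frac7{114}\,\mathcal C_K$ for all $H,S,A,K$.

\subsection{Comparison with the Closest Proofs}
\label{sec:comparison}

Table~\ref{tab:comparison} lists the closest $\sqrt K$ results and what their
proofs use.

\begin{table}[!htb]
\centering
\caption{Return-regret bounds with $S$ states per stage and stage rewards in
$[0,1]$.}
\label{tab:comparison}
\small
\begin{tabularx}{\textwidth}{@{}llX@{}}
\toprule
Work & Bound & Main components of the proof\\
\midrule
Appel--Kosoy \cite{appel2025}
& $\widetilde{\mathcal O}(H^2S^{3/2}\sqrt{AK})$
& Hellinger prediction market, calibration, a bound on the
decision-estimation coefficient, E2D reduction\\
Sun--Wang \cite{sun2026}
& $\widetilde{\mathcal O}(H^2S\sqrt{AK})$
& The same, with one certificate and one calibration bet per stage\\
Liu et al.\ \cite{liu2026b}
& $\widetilde{\mathcal O}(H^{5/2}S\sqrt{AK})$
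& Joint mirror descent on value tables and policies, a minimax bound over all
transition kernels\\
This work
& $7H^2S\sqrt{AKL}$
& One weight comparison per stage, telescoping\\
\bottomrule
\end{tabularx}
\end{table}

\textbf{Sun--Wang.}
To our knowledge, \cite{sun2026} contains the only earlier proof of the
$H^2S\sqrt{AK}$ rate. It imports the bound on the decision-estimation
coefficient and several Hellinger projection facts from \cite{appel2025}. Its
Appendix~F then develops reward coding, four families of bettors, the existence
and continuity of a policy-indexed predictor, calibration, and an approximate
E2D reduction. The present proof keeps the certificates and the comparison of
weights, and uses none of the other components.

\textbf{Liu--Luo--Ratliff--Zhang.}
The bound of \cite{liu2026b} is
$\widetilde{\mathcal O}(H^{3/2}S_{\rm tot}\sqrt{AK})$, where $S_{\rm tot}$
counts the states of all stages together. With $S_{\rm tot}=HS$, it exceeds the
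rate in \eqref{eq:source} by a factor $\sqrt H$. It is also stated for
opponents that are Markov within an episode. In other respects their theorem is
stronger than ours: it covers simultaneous moves, uses the more demanding
empirical Nash benchmark, and holds with high probability. Their weights range
over value tables for the whole horizon, and a minimax problem reconciles them
with local decisions. Here the reduction of promises in \eqref{eq:promise} lets
each stage keep its own weights.

\section{Conclusion}

The security guarantee of Sun and Wang follows from a scalar pricing rule and
one multiplicative-weights comparison per stage. The resulting learner is
deterministic and uses no oracle. It is not efficient, since it enumerates up
to $e^{SL}$ certificates per stage. We do not settle whether a polynomial-time
learner can attain this rate, or whether the dependence on $H$ and $S$ is
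optimal.

\appendix

\section{Proof for Section~\ref{sec:structure}}
\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Set $V_{H+1}\equiv0$. For $h=H,\ldots,1$, put
\[
Q_h(s,a)\coloneqq\min_u\E_{P^u_{h,s,a}}\bigl[R+V_{h+1}(S')\bigr]\in[0,H-h+1].
\]
Let $b_h(s)$ maximize $Q_h(s,\cdot)$, and let $V_h(s)$ be the maximum rounded
down to a multiple of $1/K$. Then $V_h\in\Vset_h$ and \eqref{eq:bellman} holds.

Suppose the coalition answers each $(h,s,a)$ with a minimizing $u$. Under any
team policy $\varpi$,
\[
\E\bigl[R_h+V_{h+1}(S_{h+1})\bigr]
=\E\bigl[Q_h(S_h,A_h)\bigr]
\le\E\bigl[V_h(S_h)\bigr]+\frac1K.
\]
Summing over $h$ gives $W(\varpi)\le V_1(s_1)+H/K$. Now take the supremum over
$\varpi$.
\end{proof}

\section{Proofs for Section~\ref{sec:learning}}
\label{app:learning}

Every quantity computed by the learner is a bounded Borel function of its
observations, so the expectations below exist.

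\subsection{Comparing one weight with the total}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Fix $h$, and omit it from the subscripts of $w,\mu,\phi,f,\lambda,\xi,z$.

\emph{Step 1: the total weight.}
Bounding a maximum over states by a sum and using \eqref{eq:price},
\[
\E_{g\sim\mu_k}[f_k^g]
\le\sum_{s,a}\phi_k\bigl(s,a,U_{k,h}(s)\bigr)\le SA\kappa.
\]
The average stake is
$\E_{g\sim\mu_k}[\lambda_k^g]
=\phi_k\bigl(S_{k,h},A_{k,h},U_{k,h}(S_{k,h})\bigr)\le\kappa$.
By \eqref{eq:tight}, it equals $\kappa$ unless $U_{k,h}(S_{k,h})=0$, and in
that case $\xi_k\ge0$. Either way,
$\xi_k\,\E_{g\sim\mu_k}[\lambda_k^g]\le\kappa\xi_k$.

The total weight starts at $|\Gset_h|\le e^{SL}$, and episode $k$ multiplies it
by $1+\E_{g\sim\mu_k}[z_k^g]$. Since $\log(1+x)\le x$, on every sample path
\begin{equation}
\log\sum_{g\in\Gset_h}w_{K+1}(g)
\le SL+\frac{\kappa}{4H^2}\sum_{k=1}^K(SA\kappa+\xi_k).
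\label{eq:total}
\end{equation}

\emph{Step 2: the weight of the true certificate.}
Take $g=g_h^\circ$ and omit the superscript. Its promise at $s$ is
$V_h(s)-d_{k,h+1}$. Since $(x-c)_+\ge x_+-c$ for $c\ge0$,
\begin{equation}
f_k=\max_s\bigl(V_h(s)-U_{k,h}(s)-d_{k,h+1}\bigr)_+\ge d_{k,h}-d_{k,h+1}.
\label{eq:excess}
\end{equation}
The episode-$k$ prices, $f_k$, and $\lambda_k$ are $\F_{k,h}$-measurable. On the
event $\lambda_k>0$, the planned action is $b_h(S_{k,h})$. On this event,
\eqref{eq:mixture}, \eqref{eq:bellman}, and
$U_{k,h+1}\ge V_{h+1}-d_{k,h+1}$ give
\[
\E[\xi_k\mid\F_{k,h}]
\ge V_h(S_{k,h})-d_{k,h+1}-U_{k,h}(S_{k,h})=\lambda_k.
\]
Hence $\E[\lambda_k\xi_k\mid\F_{k,h}]\ge\lambda_k^2$, whether or not
$\lambda_k>0$. Also $f_k,|\xi_k|\le H$, so
\[
4H^2z_k^2\le\frac{(\kappa+\lambda_k)^2}{4}\le\kappa^2+\lambda_k^2.
\]
Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
\[
4H^2\,\E\bigl[\log(1+z_k)\mid\F_{k,h}\bigr]
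\ge\kappa f_k+\lambda_k^2-(\kappa^2+\lambda_k^2)
=\kappa(f_k-\kappa).
\]
Take expectations, sum over $k$, and apply \eqref{eq:excess}:
\begin{equation}
\E\bigl[\log w_{K+1}(g_h^\circ)\bigr]
\ge\frac{\kappa}{4H^2}\sum_{k=1}^K\E\bigl[d_{k,h}-d_{k,h+1}-\kappa\bigr].
\label{eq:single}
\end{equation}

\emph{Step 3: comparison.}
One weight is at most the total, so \eqref{eq:total} and \eqref{eq:single}
yield
\[
\sum_{k=1}^K\E\bigl[d_{k,h}-d_{k,h+1}-\xi_k\bigr]
\le\frac{4H^2SL}{\kappa}+(SA+1)K\kappa.
\]
Since $SA\ge1$, this proves \eqref{eq:stage}.
\end{proof}

\subsection{Summing over the stages}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Returns lie in $[0,H]$, so $\Reg_K\le HK$ and $\Regsec_K\le HK$. If $L>AK$,
then $C_K\ge HK$, and $\E[\Reg_K]\le C_K$ follows. Suppose that $L\le AK$. Then
$\kappa=H\sqrt{L/(AK)}$, and the right side of \eqref{eq:stage} equals
$6HS\sqrt{AKL}$.

Because $d_{k,H+1}=0$ and $U_{k,H+1}\equiv0$, every episode satisfies
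\[
\sum_{h=1}^H\bigl(d_{k,h}-d_{k,h+1}-\xi_{k,h}\bigr)
=d_{k,1}+U_{k,1}(s_1)-\sum_{h=1}^HR_{k,h}
\ge V_1(s_1)-\sum_{h=1}^HR_{k,h}.
\]
Lemma~\ref{lem:grid} gives $V_1(s_1)\ge v^\star-H/K$. Summing over $k$ and
applying Lemma~\ref{lem:stage} at each stage, we find
\[
\E[\Reg_K]\le H+6H^2S\sqrt{AKL}\le C_K,
\]
where the last step uses $L\ge\log4>1$.

The bound on $\E[\Regsec_K]$ now follows from \eqref{eq:decomposition}. If
$m_k-W(\pi_k)\le\epsilon_k$ for every $k$, then $D_K\le\sum_k\epsilon_k$, which
gives the next claim. Exact worst responses are the case $\epsilon_k=0$.
\end{proof}

\end{document}
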